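# At fixed accuracy, Kohn–Sham LDA has only finitely many chemical elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learned interatomic potentials avoid a steep growth with the number of chemical elements by passing element identity through a fixed number of channels. This presupposes that the number of channels needed for a given accuracy stays bounded as elements are added. We prove that it does for all-electron Kohn–Sham theory in the local density approximation (non-relativistic, spin-unpolarised, with fractional occupations). For every accuracy $\varepsilon$ and distance $d$, the unbounded set of nuclear charges splits into finitely many classes. In any neutral structure, of any size and composition, a nucleus at distance at least $d$ from the others can be replaced by any member of its class while changing the binding energy by at most $\varepsilon$. Consequently, on structures with minimum distance $d$, the many-body expansion truncated at a fixed order and cutoff is reproduced to any prescribed accuracy by one finite tensor-reduced model, for all elements at once. The proof transplants the core of one atom into the surroundings of another while keeping the Pauli principle exact. Our bound on the number of classes is doubly exponential in a power of $1/\varepsilon$ and does not predict the channel counts used in practice.

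---

Interatomic potentials are now routinely fitted across most of the periodic table. Complete descriptions of an atomic environment, such as the Atomic Cluster Expansion (ACE) [1,2], are poorly suited to this task, because with $S$ elements their size at correlation order $\nu$ grows as $S^\nu$. Practical models therefore compress the element index. Willatt, Musil and Ceriotti embedded it in a small vector space [3]. Darby et al. [4] factorised the ACE coefficient tensor into $K$ uncoupled channels, a construction that also underlies MACE [5]. Their numerical results, and later studies of learned element spaces [6], suggest that the complexity of chemistry saturates as elements are added.

The factorisation does not establish this. It converges as $K\to\infty$ for fixed $S$, but the $K$ required for a given error could still grow with $S$. Even bounded interactions would not prevent such growth: a typical $S\times S$ matrix of signs cannot be approximated entrywise to within $1/2$ at rank $o(S)$ [7]. Any bound independent of $S$ has to come from the electronic structure, and it has to hold for arbitrarily large nuclear charge $Z$.

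Several results on heavy atoms point in this direction. In Thomas–Fermi theory [8] and its von Weizsäcker refinement [9], atoms and molecules have limits as $Z\to\infty$, but these theories have no orbitals and no periodic table. For theories with orbitals, the excess charge, ionisation energy and radius of an atom are bounded uniformly in $Z$. This is due to Solovej for Hartree–Fock models [10] and was recently obtained for the Schrödinger equation [11]. Goto compared Kohn–Sham and Thomas–Fermi binding energies for nuclei of comparable charge, with an error that is relatively small at short distances [12]. These estimates do not resolve chemical differences at a fixed bond length. Closest to our question, Bjerg and Solovej showed that the one-electron Hamiltonian of a single atom in its Thomas–Fermi potential has a periodic family of large-$Z$ limits [13]. That model has neither self-consistency of the orbitals nor bonding.

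In this paper we prove that the complexity of chemistry does saturate in self-consistent, all-electron density functional theory with a local exchange-correlation functional. We assume no spectral gap, convexity or uniqueness of the ground state, and the constants do not depend on the number of atoms. To our knowledge the statement is new even for diatomic molecules.

We use units with $\hbar^2/2m=e^2=1$. A *structure* $X$ is a finite set of nuclei with real charges $Z_j>0$ at distinct positions $R_j$. It is *$d$-separated* if all internuclear distances are at least $d$. A *state* is a compactly supported function $U\in H^1(\mathbb R^3;\mathbb R^m)$, for any finite $m$, that obeys the Pauli principle

$$\int UU^{\mathsf T}\le 2. \tag{1}$$

Its components are the orbitals, weighted by the square roots of their occupations. Its density is $\rho=|U|^2$, and its density matrix $\gamma(x,y)=U(x)\cdot U(y)$ satisfies $0\le\gamma\le2$. The energy is

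$$\mathcal E(U)=\int|\nabla U|^2+\int g(\rho)-\sum_j\int\frac{Z_j\rho(x)}{|x-R_j|}+\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}+\sum_{i<j}\frac{Z_iZ_j}{|R_i-R_j|}. \tag{2}$$

We assume that

$$g\in C^1([0,\infty)),\qquad g(0)=0,\qquad |g'(s)|\le c_g(1+s^{1/3}). \tag{3}$$

This covers the local density approximation (LDA) and, for $g=0$, reduced Hartree–Fock theory. Let $E(X)$ be the infimum of $\mathcal E$ over neutral states, those with $\int\rho=\sum_jZ_j$. This is the usual Kohn–Sham ground-state energy with fractional occupations [14]. The binding energy is $E_{\rm b}(X)=E(X)-\sum_jE(Z_j)$, where $E(Z)$ is the energy of the isolated atom.

**Theorem 1.** *Assume (3) and let $0<d,\varepsilon\le1$. The set $(0,\infty)$ of nuclear charges can be partitioned into*

$$S_\varepsilon\le\exp\exp\big(C\varepsilon^{-14}\big)$$

*classes, with $C$ depending only on $d$ and $c_g$, such that the following holds. Take any structure $X$ and any nucleus of $X$ at distance at least $d$ from all the others. If $X'$ is obtained by replacing its charge with another from the same class, then*

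$$|E_{\rm b}(X)-E_{\rm b}(X')|\le\varepsilon. \tag{4}$$

The classes play the role of the groups of the periodic table. One partition serves for all surroundings, and both energies in (4) are fully relaxed, so they include charge transfer and polarisation.

Now choose a representative of each class, and let $\pi X$ be the structure in which every charge is replaced by its representative. Substituting one atom at a time gives

$$|E_{\rm b}(X)-E_{\rm b}(\pi X)|\le\varepsilon\,|X| \tag{5}$$

for every $d$-separated structure with $|X|$ atoms. A fixed embedding of all elements into $\mathbb R^{S_\varepsilon}$ therefore costs at most $\varepsilon$ per atom, whatever model follows it.

We next apply this to the features of Ref. [4]. With neighbourhood $\mathcal N(i)=\{j\ne i:r_{ij}<r_{\rm cut}\}$, the atomic basis and the tensor-reduced features, in their tensor-sketch form, are

$$A_{i,znlm}=\sum_{j\in\mathcal N(i)}\delta_{zZ_j}R_n(r_{ij})Y_l^m(\hat{\boldsymbol r}_{ij}),\qquad
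\hat B_{i,k\boldsymbol l\eta}=\sum_{\boldsymbol m}\mathcal C^{\boldsymbol l\eta}_{\boldsymbol m}\prod_{t}\sum_{zn}W^{tk}_{zn}A_{i,znl_tm_t}. \tag{6}$$

Here $k\le K$, $l_t\le l_{\max}$, the $\mathcal C^{\boldsymbol l\eta}$ are the invariant couplings, and we let $R_1,\dots,R_N$ span the polynomials of degree less than $N$. The target is the many-body expansion of $E_{\rm b}$, with terms and truncated site energies

$$V(X)=\sum_{X'\subseteq X}(-1)^{|X|-|X'|}E_{\rm b}(X'),\qquad \varphi_i=\sum_{X'}\frac{V(X')}{|X'|}. \tag{7}$$

The second sum runs over clusters consisting of atom $i$ and at most $\nu$ of its neighbours, and $E_{\rm b}(\emptyset)=0$.

**Theorem 2.** *Assume (3) and fix $\nu$, $d$, $r_{\rm cut}$ and $\varepsilon>0$. There are finite $K$, $N$ and $l_{\max}$, together with weights $W^{tk}_{zn}$ and coefficients $\lambda_{zk\boldsymbol l\eta}$ defined for every $z>0$, such that*

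$$\Big|\varphi_i-\sum_{k\boldsymbol l\eta}\lambda_{Z_ik\boldsymbol l\eta}\hat B_{i,k\boldsymbol l\eta}\Big|\le\varepsilon$$

*for every atom of every $d$-separated structure. Only correlation orders up to $\nu$ occur. For $\nu\le3$ the same holds for the symmetric tensor-decomposition features of Ref. [4].*

Thus the channel count, the radial resolution and the angular resolution can all be chosen independently of $S$. Potentials are also fitted to forces, and these are controlled in mean square.

**Theorem 3.** *In addition to (3), assume that $g\in C^2((0,\infty))$ with $s^2g''(s)$ bounded near zero. Let $X$ and $X'$ be as in Theorem 1, with $X$ $2d$-separated. Displace any one atom by $t\in\mathbb R^3$ in both structures. The forces $F(t)$ and $F'(t)$ on that atom exist for almost every $|t|<d$, and*

$$\int_{|t|<d/2}|F(t)-F'(t)|^2\,dt\le C\varepsilon,$$

*where $C$ depends only on $d$ and $g$.*

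Full proofs are given in the Supplemental Material. The difficulty is that the energy of a core is of order $Z^{7/3}$, so no approximation inside it is affordable. We instead leave cores untouched and work in a thin shell around them. Screening bounds the potential, density and kinetic energy in this shell by constants independent of the nuclei.

Matching the orbitals in the shell is not enough to exchange two cores, because the Pauli principle is nonlocal. We must also record what fraction of each orbital lies inside. Similar information is used in norm-conserving pseudopotentials [15] and in density matrix embedding [16]. When these fractions agree only approximately, we restore (1) exactly by slightly reducing the coherence between the inside and the outside. This changes the energy only through the shell.

It follows that there are finitely many types of boundary data at accuracy $\varepsilon$. An element is then characterised by the finite list of interior energies at which it can realise each type, and elements with nearly equal lists are interchangeable. This last step resembles protrusion replacement in graph algorithms [17].

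In conclusion, the premise of element compression is a theorem in Kohn–Sham LDA: at any fixed accuracy and minimum distance, finitely many channels describe every element. The result has several limits. The bound on $S_\varepsilon$ is far too large to explain the particular widths used in practice. The weights in Theorem 2 are chosen rather than random, and the theorem says nothing about the convergence of the many-body expansion itself. Spin polarisation, gradient corrections, relativity and the many-electron Schrödinger equation are not treated. The periodic limits found in Ref. [13] suggest that the true growth of $S_\varepsilon$ is much slower, and determining it remains open.

## References

1. R. Drautz, Phys. Rev. B **99**, 014104 (2019).
2. G. Dusson et al., J. Comput. Phys. **454**, 110946 (2022).
3. M. J. Willatt, F. Musil and M. Ceriotti, Phys. Chem. Chem. Phys. **20**, 29661 (2018).
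4. J. P. Darby, D. P. Kovács, I. Batatia, M. A. Caro, G. L. W. Hart, C. Ortner and G. Csányi, *Tensor-reduced atomic density representations*, arXiv:2210.01705, including the Erratum.
5. I. Batatia, D. P. Kovács, G. N. C. Simm, C. Ortner and G. Csányi, NeurIPS (2022), arXiv:2206.07697.
6. G.-M. Rignanese, *How many dimensions does chemical identity need?*, arXiv:2611.40562.
7. N. Alon, P. Frankl and V. Rödl, Proc. 26th FOCS, 277 (1985).
8. H. Brezis and E. H. Lieb, Commun. Math. Phys. **65**, 231 (1979).
9. J. P. Solovej, Commun. Math. Phys. **129**, 561 (1990).
10. J. P. Solovej, Invent. Math. **104**, 291 (1991); Ann. of Math. **158**, 509 (2003).
11. OpenAI, *Uniform excess charge for Coulomb molecules and the outer radius of neutral atoms*, preprint (2026), github.com/openai/math.
12. Y. Goto, *Born–Oppenheimer potential energy surfaces for Kohn–Sham models in the local density approximation*, arXiv:2104.09057.
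13. A. Bjerg and J. P. Solovej, *Periodicity of atomic structure in a Thomas–Fermi mean-field model*, arXiv:2406.19839.
14. A. Anantharaman and E. Cancès, Ann. Inst. H. Poincaré C **26**, 2425 (2009).
15. D. R. Hamann, M. Schlüter and C. Chiang, Phys. Rev. Lett. **43**, 1494 (1979).
16. G. Knizia and G. K.-L. Chan, Phys. Rev. Lett. **109**, 186404 (2012).
17. H. L. Bodlaender et al., J. ACM **63**, 44 (2016).
18. E. H. Lieb and W. E. Thirring, Phys. Rev. Lett. **35**, 687 (1975).
19. Q. Han and F. Lin, *Elliptic Partial Differential Equations*, 2nd ed. (AMS, 2011), Theorem 4.1.
20. P. Poláčik, P. Quittner and P. Souplet, Duke Math. J. **139**, 555 (2007).

---

# Supplemental Material

Positive constants $C$ and $c$ may change from line to line. In Section B they depend only on $c_g$, and in Sections C–E only on $c_g$ and $d$. We write $B_r(x)$ for an open ball and $B_r=B_r(0)$. Differential inequalities hold in the sense of distributions.

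## A. Confined ground states

Let $\Omega$ be a ball containing all the nuclei, and consider density matrices $0\le\gamma\le2$ on $L^2(\Omega)$ with finite Dirichlet kinetic energy. The Lieb–Thirring inequality $\int\rho^{5/3}\le C\operatorname{tr}(-\Delta\gamma)$ [18] and Hölder's inequality show that bounded energy implies bounded kinetic energy. A sequence with bounded kinetic energy has a subsequence that converges in trace norm, with densities converging in $L^p$ for $p<3$. Hence $\mathcal E$ has a minimiser at any prescribed electron number. Taking its real part, we may assume it is real.

Define

$$\Phi(x)=\sum_j\frac{Z_j}{|x-R_j|}-\int\frac{\rho(y)}{|x-y|}\,dy,\qquad H=-\Delta-\Phi+g'(\rho),$$

where $H$ has Dirichlet boundary conditions. The potential lies in $L^2(\Omega)$, so $H$ has compact resolvent and its eigenfunctions lie in $H^2\cap H^1_0$. They are therefore continuous after extension by zero. A minimiser of $\mathcal E$ also minimises $\operatorname{tr}(H\gamma)$ over the same convex set, so for some Fermi level $\mu$,

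$$2\cdot\mathbf 1(H<\mu)\le\gamma\le2\cdot\mathbf 1(H\le\mu). \tag{8}$$

We call a density matrix satisfying (8) *self-consistent*. It has finite rank and is represented by a state $U$ whose components are eigenfunctions of $H$ with eigenvalues at most $\mu$. Since states have compact support, the neutral minimum decreases to $E(X)$ as $\Omega$ grows.

## B. Screening bounds independent of the nuclei

Bounds of the following kind belong to the theory of the ionisation conjecture [9–12]. We need constants that are independent of the number of nuclei, so we give direct proofs. Applying the maximum principle to a combination of density and potential follows Solovej's treatment of the von Weizsäcker model [9].

Put $\psi=\Phi+\mu$ and $u=\sqrt\rho$. Away from the nuclei, $\Delta\psi=4\pi u^2$.

**Lemma 1.** *There is a constant $C_0$ such that every self-consistent state with $\int\rho\ge\sum_jZ_j$ satisfies $u\le\psi+C_0$ on $\mathbb R^3$. In particular $\mu\ge-C_0$.*

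*Proof.* **Step 1: choice of a point.** Kato's inequality gives

$$\Delta u\ge \frac{U\cdot\Delta U}{|U|}\ge-(\psi-g'(\rho))\,u$$

in $\Omega$. The resulting inequality for $u$ persists after extension by zero, because $0\le u\in H_0^1(\Omega)$. Hence $w=u-\psi$ satisfies, away from the nuclei,

$$\Delta w\ge u\,\big[-\psi-4\pi u-c_g(1+u^{2/3})\big]. \tag{9}$$

The function $w$ tends to $-\infty$ at the nuclei and to $-\mu$ at infinity. On a sphere enclosing $\Omega$ we have $u=0$, and the mean of $\Phi$ is nonpositive by Newton's theorem. So $w\ge-\mu$ somewhere, and $w$ attains its maximum $w_*$.

Suppose the bracket in (9) were positive at every maximum point. By the strong maximum principle the set of such points would be both open and closed in $\mathbb R^3$, which is impossible since it omits the nuclei. There is therefore a maximum point $x_0$ at which the bracket is nonpositive. With $\Lambda=u(x_0)$ this gives

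$$w_*\le C(1+\Lambda).$$

It remains to bound $\Lambda$, and we may assume $\Lambda\ge1$ and $w_*>0$.

**Step 2: integrability of the potential near $x_0$.** Let $v=\psi+w_*$, so that $v\ge u\ge0$ and $v(x_0)=\Lambda$. The rescaled function $\tilde v(y)=\Lambda^{-1}v(x_0+\Lambda^{-1/2}y)$ satisfies $\tilde v(0)=1$. It tends to $+\infty$ at the nuclei, and $\Delta\tilde v\le4\pi\tilde v^2$ elsewhere. Set

$$\kappa(y)=\frac1{16\pi}\big(|y|^{-1}-|y|^{-1/2}\big)_+ .$$

For $0<|y|<1$ we have $\Delta\kappa=|y|^{-5/2}/(64\pi)\ge4\pi\kappa^2$, and the kink at $|y|=1$ contributes a positive measure. Thus $\Delta\kappa\ge4\pi\kappa^2-\frac14\delta_0$. Fix $r_0>0$ such that $\kappa\ge2$ on $B_{r_0}$.

For $s>0$ let $G=\{\tilde v>s\}\cap B_{r_0}$, and suppose $|G|>0$. The function $h=\kappa*\mathbf 1_G/|G|$ is continuous and compactly supported. It satisfies $h(0)\ge2$ and $h\le C_1|G|^{-1/3}$ for an absolute constant $C_1$. By Jensen's inequality,

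$$\Delta h\ge4\pi h^2-\frac{\mathbf 1_G}{4|G|}.$$

If $C_1|G|^{-1/3}\le s$, the bounded open set $\{h>\tilde v\}$ avoids $G$ and a neighbourhood of each nucleus. On this set $h-\tilde v$ is subharmonic, and it vanishes on the boundary. The set must then be empty, although it contains $0$. We conclude that $|G|\le(C_1/s)^3$ for every $s$, and hence

$$\|\tilde v\|_{L^{5/2}(B_{r_0})}\le C. \tag{10}$$

**Step 3: the Pauli principle.** Let $f_k$ be orthonormal real eigenfunctions spanning the range of $\mathbf 1(H\le\mu)$, with eigenvalues $\mu_k$. For a unit vector $(a_k)$ put

$$f(x,t)=\sum_ka_k\cos\big(t\sqrt{\mu-\mu_k}\big)f_k(x).$$

Then $\|f(\cdot,t)\|_2\le1$, and $-(\partial_t^2+\Delta)f=(\psi-g'(\rho))f$ in $\Omega\times\mathbb R$. Since $\psi\le v$ and $u\le v$, we have $\psi-g'(\rho)\le C(1+v)$. By Kato's inequality and extension by zero, the function $\tilde f(y,t)=|f(x_0+\Lambda^{-1/2}y,\Lambda^{-1/2}t)|$ satisfies

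$$-(\partial_t^2+\Delta)\tilde f\le C(1+\tilde v)\tilde f\quad\text{on }\mathbb R^4.$$

We use the local boundedness theorem [19]. It states that a nonnegative $H^1$ solution of $-\Delta \tilde f\le b\tilde f$ on a ball in $\mathbb R^n$, with $b\in L^p$ and $p>n/2$, is bounded on the concentric half ball by a multiple of its $L^2$ norm. The multiple depends only on $n$, $p$, the radius and $\|b\|_p$. Taking $n=4$, $p=5/2$ and radius $r_0$, and using (10), we find

$$|f(x_0,0)|^2\le C\Lambda^{3/2}.$$

Maximising over $(a_k)$ and using (8) gives

$$\Lambda^2=\rho(x_0)\le2\sum_kf_k(x_0)^2\le C\Lambda^{3/2}.$$

So $\Lambda\le C$, and $w_*\le C_0$. The bound on $\mu$ follows by letting $|x|\to\infty$. ∎

**Lemma 2.** *Under the same assumptions, if $s\le1$ and the ball $B_s(x)\subset\Omega$ contains no nucleus, then $\psi(x)\le Cs^{-4}$.*

*Proof.* The function $v=\psi+C_0$ is subharmonic in this ball, and $v\ge u\ge 0$. We may assume $v(x)>0$. We select a point by the usual doubling argument [20]. Let $y_0$ maximise $(s/2-|y-x|)^4v(y)$ over $|y-x|\le s/2$, and put $2R=s/2-|y_0-x|$ and $\Lambda=v(y_0)$. Then

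$$v\le16\Lambda\ \text{ on }B_R(y_0),\qquad (s/2)^4v(x)\le16R^4\Lambda.$$

It suffices to bound $R^4\Lambda$, so suppose that it is large. As $R\le1$, both $\Lambda$ and $R^2\Lambda$ are then large.

Let $G=\{y\in B_{R/4}(y_0):v(y)\ge\Lambda/2\}$. The mean of $v$ over $B_{R/4}(y_0)$ is at least $\Lambda$, so $|G|\ge|B_{R/4}|/32$. Put $r=b\Lambda^{-1/2}$, where $b\ge1$ is a constant to be fixed. We may assume $r\le R/4$.

For $y\in G$, let $f$ be a fixed smooth radial bump, scaled to $B_r(y)$ and normalised in $L^2$. Subharmonicity gives $\int vf^2\ge\Lambda/2$. Also $|g'(\rho)|\le C\Lambda^{2/3}$ on $B_R(y_0)$. Taking first $b$ and then $\Lambda$ large, we obtain

$$\langle f,(H-\mu)f\rangle\le Cb^{-2}\Lambda-\tfrac12\Lambda+C_0+C\Lambda^{2/3}\le-\tfrac14\Lambda,\qquad\|(H-\mu)f\|_2\le C\Lambda.$$

Let $P=\mathbf 1(H<\mu)$ and let $\chi$ be the indicator of $B_r(y)$. Then $\langle f,(H-\mu)f\rangle\ge\langle Pf,(H-\mu)f\rangle$, and both $f$ and $(H-\mu)f$ are supported in $B_r(y)$. Therefore

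$$\tfrac14\Lambda\le C\Lambda\|\chi P\chi\|\le C\Lambda\operatorname{tr}(\chi P\chi)\le C\Lambda\int_{B_r(y)}\rho.$$

Integrating over $y\in G$ gives

$$\int_{B_{R/2}(y_0)}\rho\ge c\,|G|\,r^{-3}\ge cR^3\Lambda^{3/2}.$$

On the other hand, testing $\Delta v=4\pi\rho$ against a cutoff supported in $B_R(y_0)$ bounds the same integral by $CR\Lambda$. Hence $R^4\Lambda\le C$. ∎

The next lemma allows trial states that are not exactly neutral.

**Lemma 3.** *For every structure $X$ and every state $U$,*

$$E(X)\le\mathcal E(U)+C\Big|\int\rho-\sum_jZ_j\Big|.$$

*Proof.* If electrons are missing, add new components with disjoint supports, and dilate and translate them to infinity. Their kinetic and electrostatic contributions tend to zero. By (3), their exchange-correlation energy is in the limit at most $c_g$ per electron.

If there are too many electrons, choose a ball $\Omega$ containing the nuclei and the support of $U$. Minimise $\mathcal E+(C_0+1)\int\rho$ in $\Omega$ subject to $\int\rho\ge\sum_jZ_j$. A minimiser exists as in Section A. If the constraint were strict at the minimiser, it would be self-consistent with $\mu=-C_0-1$, contrary to Lemma 1. So it is neutral, and comparing it with $U$ proves the claim. ∎

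## C. Transplanting a core

Let $X$ be a structure, possibly empty, with no nucleus in $B_d$. Write $(Z,X)$ for $X$ together with a nucleus of charge $Z$ at the origin. A *sample* $\sigma$ of the element $Z$ consists of:

- such a structure $X$;
- a ball $\Omega=B_L$ such that all nuclei of $(Z,X)$ lie within distance $L-2$ of the origin;
- a neutral minimiser $U$ for $(Z,X)$ in $\Omega$, whose energy satisfies $\mathcal E(\sigma)\le E(Z,X)+1$.

By Section A, for every $Z$ and $X$ there are samples with energy arbitrarily close to $E(Z,X)$.

**Bounds in a shell.** In a sample, the mean of $\Phi$ over $|x|=L-1$ is nonnegative, by neutrality and Newton's theorem. Lemma 2 applies on this sphere with $s=1$ and gives $\mu\le C$. With Lemma 1 we obtain $|\mu|\le C$.

Put $a=d/8$ and $\Gamma=\{a<|x|<4a\}$. Lemmas 1 and 2 give $|\Phi|+\rho\le C$ on $\{a/2\le|x|\le7a\}$. For a smooth cutoff $\chi$ supported in this larger shell, the eigenvalue equations give

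$$\int|\nabla(\chi U)|^2\le\int\big(|\nabla\chi|^2+\chi^2(\psi-g'(\rho))\big)\rho\le C.$$

The equation $\Delta\Phi=4\pi\rho$ bounds $\int|\nabla(\chi\Phi)|^2$ in the same way. Thus every sample of every element satisfies

$$\sup_{\overline\Gamma}\,(|\Phi|+\rho)+\|U\|_{H^1(\Gamma)}+\|\Phi\|_{H^1(\Gamma)}\le C. \tag{11}$$

**Interior energy.** Fix $\theta=\cos^2\vartheta$, where $\vartheta$ is smooth, equal to $0$ on $B_{2a}$ and equal to $\pi/2$ outside $B_{3a}$. Then $|\nabla\theta|^2\le C\theta(1-\theta)$. The interior charge and interior energy of a sample are

$$q=Z\delta_0-\theta\rho,\qquad e(\sigma)=\int\theta\big(|\nabla U|^2+g(\rho)\big)-Z\int\frac{\theta\rho}{|x|}+\frac12\iint\frac{(\theta\rho)(x)(\theta\rho)(y)}{|x-y|}.$$

Put $\Phi_{\rm in}=q*|x|^{-1}$ and $\Phi_{\rm out}=\Phi-\Phi_{\rm in}$.

The electrostatic effect of the core can be read off in the shell. Fix a smooth cutoff $\zeta$ that equals $1$ on $B_a$ and is supported in $B_{3a/2}$. If $h$ is harmonic in $B_{7a/4}$, Poisson's equation gives

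$$Zh(0)-\int\zeta\rho h=-\frac1{4\pi}\int_\Gamma\Phi\,\Delta(\zeta h),\qquad|\Delta(\zeta h)|\le C\sup_{B_{7a/4}}|h|. \tag{12}$$

For two samples $\sigma,\sigma'$, possibly of different elements, set

$$D=\|\rho-\rho'\|_{L^1(\Gamma)}+\|\Phi-\Phi'\|_{L^1(\Gamma)}.$$

The function $\theta-\zeta$ is supported in $\overline\Gamma$. So if $h$ is also bounded on $B_{3a}$, then (11) and (12) give

$$|\langle q,h\rangle|\le C\sup_{B_{3a}}|h|,\qquad|\langle q-q',h\rangle|\le CD\sup_{B_{3a}}|h|. \tag{13}$$

Taking $h(y)=|x-y|^{-1}$ bounds $\Phi_{\rm in}$, and hence $\Phi_{\rm out}$, on the sphere $|x|=4a$. Inside this sphere, $\Delta\Phi_{\rm out}=4\pi(1-\theta)\rho$ is bounded. The maximum principle then gives

$$|\Phi_{\rm out}|\le C\ \text{ on }B_{4a},\qquad|\Phi_{\rm in}|\le C\ \text{ on }\Gamma. \tag{14}$$

**Gluing.** Applying a linear isometry to the values of $U$ does not change its density matrix. Let $\tilde U,\tilde U'$ be isometric copies of $U,U'$ with values in a common Euclidean space. We call them *compatible* if

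$$\int\theta\,\tilde U'\tilde U'^{\mathsf T}+\int(1-\theta)\,\tilde U\tilde U^{\mathsf T}\le2. \tag{15}$$

Their *mismatch* is $I=\int\omega$, where $\omega=\theta(1-\theta)|\tilde U-\tilde U'|^2$. By (11), $\omega$, $I$ and $D$ are all bounded by $C$.

**Lemma 4.** *Let $\sigma$ be a sample of $Z$ with surroundings $X$, and let $\sigma'$ be any sample of $Z'$. If they have compatible copies with mismatch $I$, then*

$$E(Z',X)\le\mathcal E(\sigma)-e(\sigma)+e(\sigma')+C(\sqrt I+D).$$

*Proof.* Use the trial function $U''=\theta\tilde U'+(1-\theta)\tilde U$. For any vector $\xi$, convexity gives

$$(\xi\cdot U'')^2\le\theta(\xi\cdot\tilde U')^2+(1-\theta)(\xi\cdot\tilde U)^2.$$

Thus (15) implies (1), and $U''$ is a state. Its density is $\rho''=\rho_1-\omega$, where $\rho_1=\theta\rho'+(1-\theta)\rho$.

*Kinetic energy.* We have

$$\nabla U''=\theta\nabla\tilde U'+(1-\theta)\nabla\tilde U+\nabla\theta\otimes(\tilde U'-\tilde U).$$

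The last term is supported in $\Gamma$ and has $L^2$ norm at most $C\sqrt I$. Convexity, the Cauchy–Schwarz inequality and (11) give

$$\int|\nabla U''|^2\le\int\theta|\nabla U'|^2+\int(1-\theta)|\nabla U|^2+C\sqrt I.$$

*Exchange-correlation energy.* The function $g(\rho'')-\theta g(\rho')-(1-\theta)g(\rho)$ vanishes outside $\Gamma$. In $\Gamma$ all the densities are bounded, so its absolute value is at most $C(|\rho-\rho'|+\omega)$. Its integral is at most $C(D+I)$.

*Electrostatic energy.* The electrostatic energy of $\sigma$ is a sum of three parts: the electrostatic part of $e(\sigma)$, the interaction $\langle q,\Phi_{\rm out}\rangle$, and a term depending only on $X$ and $(1-\theta)\rho$. For the structure $(Z',X)$ with density $\rho_1$, the first part becomes that of $e(\sigma')$, the second becomes $\langle q',\Phi_{\rm out}\rangle$, and the third is unchanged. Since $\Phi_{\rm out}$ is harmonic in $B_{2a}$, (13) and (14) show that the second part changes by at most $CD$. Passing from $\rho_1$ to $\rho''$ adds

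$$\int\omega\,(\Phi'_{\rm in}+\Phi_{\rm out})+\frac12\iint\frac{\omega(x)\omega(y)}{|x-y|}\le CI.$$

*Total charge.* Since $\sigma$ is neutral, the net charge of $(Z',X)$ in the state $U''$ is $\langle q'-q,1\rangle+I$. By (13) its absolute value is at most $CD+I$.

Adding the three energy estimates and applying Lemma 3 completes the proof. ∎

## D. Finitely many types of boundary data

**Lemma 5.** *For $0<\varepsilon\le1$, the samples of all elements can be divided into at most $\exp(C\varepsilon^{-14})$ types, such that any two samples of the same type have compatible copies with $\sqrt I+D\le C\varepsilon$.*

*Proof.* Put $J=\lceil\varepsilon^{-3}\rceil$ and $T=\lceil\varepsilon^{-7}\rceil$. Let $\Pi$ be the projection in $L^2(\Gamma)$ onto the first $J$ Neumann eigenfunctions. It acts on vector-valued functions componentwise, so it commutes with constant matrices. By Weyl's law the next eigenvalue is at least $cJ^{2/3}$, and (11) gives

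$$\|U-\Pi U\|_{L^2(\Gamma)}+\|\Phi-\Pi\Phi\|_{L^2(\Gamma)}\le C\varepsilon. \tag{16}$$

**Step 1: definition of the types.** The matrix $M=\frac12\int\theta\,UU^{\mathsf T}$ measures how much of each orbital lies inside. By (1),

$$0\le M\le1,\qquad\tfrac12\int(1-\theta)UU^{\mathsf T}\le1-M. \tag{17}$$

For $b=1,\dots,T$ let $P_b$ be the spectral projection of $M$ for the interval $((b-1)/T,\,b/T]$, with $0$ included when $b=1$. Put $U_b=P_bU$.

The values of $\Pi U_b$ span a subspace of $\operatorname{ran}P_b$ of dimension at most $J$. Choose orthonormal coordinates on $\operatorname{ran}P_b$ in which this subspace occupies the leading coordinates. We append zero coordinates whenever necessary, so that blocks from different samples take values in the same space. Each $\Pi U_b$ is now described by $J^2$ coefficients.

These coefficients, together with those of $\Pi\Phi$, form a vector in $\mathbb R^{TJ^2+J}$ of Euclidean norm at most $C$. Partition the ball of that radius into sets of diameter at most $\varepsilon$. This requires at most $(C/\varepsilon)^{TJ^2+J}\le\exp(C\varepsilon^{-14})$ sets. The type of a sample is the set containing its vector.

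For two samples of the same type, (16) gives

$$\sum_b\|U_b-U_b'\|^2_{L^2(\Gamma)}+\|\Phi-\Phi'\|^2_{L^2(\Gamma)}\le C\varepsilon^2. \tag{18}$$

Since $\rho=\sum_b|U_b|^2$ and likewise for $\rho'$, it follows that $D\le C\varepsilon$.

**Step 2: exact compatibility.** Put $\alpha_b=b/T$ and $\beta_b=(T-b+1)/T$. On block $b$ we have $M'\le\alpha_b$ and $1-M\le\beta_b$. These bounds add up to $1+1/T$, so identifying the blocks directly might violate (15). We tilt them against each other instead. Choose unit vectors $s_b,s_b'\in\mathbb R^2$ with $s_b\cdot s_b'\ge0$ and

$$(s_b\cdot s_b')^2=\frac{(1-\alpha_b)(1-\beta_b)}{\alpha_b\beta_b}=\Big(1-\frac1b\Big)\Big(1-\frac1{T-b+1}\Big). \tag{19}$$

Define the isometric copies

$$\tilde U=\bigoplus_bU_b\otimes s_b,\qquad\tilde U'=\bigoplus_bU_b'\otimes s_b'.$$

By (17), half the left side of (15) is at most

$$\bigoplus_b\mathrm{Id}\otimes\big(\alpha_bs_b's_b'^{\mathsf T}+\beta_bs_bs_b^{\mathsf T}\big).$$

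The $2\times2$ matrix in brackets has trace $1+1/T$. By (19) its determinant is $\alpha_b+\beta_b-1=1/T$. Its eigenvalues are therefore $1$ and $1/T$, which proves (15).

**Step 3: the mismatch.** Pointwise,

$$|\tilde U-\tilde U'|^2\le2\sum_b|U_b-U_b'|^2+2\sum_b|s_b-s_b'|^2|U_b|^2.$$

By (18), the first sum contributes at most $C\varepsilon^2$ to $I$. If both $b$ and $T-b+1$ are at least $\varepsilon^{-2}$, then (19) gives $|s_b-s_b'|^2\le4\varepsilon^2$. By (11), these blocks together contribute at most $C\varepsilon^2$.

For the remaining blocks the tilt may be large, and we show that they carry little weight in the transition region. Let $P_-=\sum_{b<\varepsilon^{-2}}P_b$, so that $M\le\varepsilon^5$ on its range. Let $Q\le P_-$ project onto the span of the values of $\Pi P_-U$. It has rank at most $J$, so

$$\int\theta\,|QU|^2=2\operatorname{tr}(QM)\le2J\varepsilon^5\le4\varepsilon^2.$$

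Moreover $(P_--Q)\Pi U=0$, so (16) gives $\|(P_--Q)U\|_{L^2(\Gamma)}\le C\varepsilon$. Hence

$$\int\theta(1-\theta)|P_-U|^2\le C\varepsilon^2.$$

On the blocks with $T-b+1<\varepsilon^{-2}$ we have $1-M\le\varepsilon^5$. The same argument applies to them, with $1-\theta$ in place of $\theta$ and using (17). Thus $I\le C\varepsilon^2$. ∎

## E. Classes of elements

*Proof of Theorem 1.* Any two samples have compatible copies, obtained by placing their values in orthogonal subspaces. Apply Lemma 4 in this way to two samples $\sigma,\sigma'$ of the same element $Z$. Since $\mathcal E(\sigma)\le E(Z,X)+1$ and $I,D\le C$, we find

$$e(\sigma)-e(\sigma')\le C_2$$

for a constant $C_2$ independent of $Z$. So $e_Z=\inf_\sigma e(\sigma)$ is finite, and $0\le e(\sigma)-e_Z\le C_2$ for every sample of $Z$. The unbounded energy of the core is contained in the single number $e_Z$.

For each type $\tau$ of Lemma 5, define

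$$p_Z(\tau)=\inf\{e(\sigma)-e_Z:\ \sigma\text{ is a sample of }Z\text{ of type }\tau\}\in[0,C_2]\cup\{\infty\},$$

where the infimum of the empty set is $\infty$. Place $Z$ and $Z'$ in the same class if $\lfloor p_Z(\tau)/\varepsilon\rfloor=\lfloor p_{Z'}(\tau)/\varepsilon\rfloor$ for every $\tau$, with $\lfloor\infty\rfloor=\infty$. The number of classes is at most

$$(C_2/\varepsilon+2)^{\exp(C\varepsilon^{-14})}\le\exp\exp(C'\varepsilon^{-14}).$$

Let $Z$ and $Z'$ be in the same class, and let $X$ have no nucleus in $B_d$. Choose a sample $\sigma$ of $Z$ with surroundings $X$ and $\mathcal E(\sigma)\le E(Z,X)+\varepsilon$. If $\tau$ is its type, then $p_Z(\tau)$ is finite and $p_{Z'}(\tau)<p_Z(\tau)+\varepsilon$. There is therefore a sample $\sigma'$ of $Z'$ of the same type with

$$e(\sigma')-e_{Z'}\le e(\sigma)-e_Z+\varepsilon.$$

Lemmas 4 and 5 give $E(Z',X)-e_{Z'}\le E(Z,X)-e_Z+C\varepsilon$. Exchanging the roles of $Z$ and $Z'$, we obtain

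$$\big|E(Z',X)-E(Z,X)-(e_{Z'}-e_Z)\big|\le C\varepsilon. \tag{20}$$

The case $X=\emptyset$ of (20) identifies $e_{Z'}-e_Z$ with $E(Z')-E(Z)$, up to $C\varepsilon$. Hence

$$|E_{\rm b}(Z',X)-E_{\rm b}(Z,X)|\le2C\varepsilon.$$

Replacing $\varepsilon$ by a fixed small multiple of itself, and using translation invariance, proves the theorem. ∎

## F. Tensor-reduced form of the site energy

*Proof of Theorem 2.* We may assume $d\le1$. In a $d$-separated structure the number of neighbours is bounded in terms of $r_{\rm cut}/d$. So $\varphi_i$ is a combination, with bounded coefficients, of a bounded number of binding energies of clusters with at most $\nu+1$ atoms. Apply Theorem 1 with a sufficiently small tolerance. By (5), replacing every charge by its representative then changes $\varphi_i$ by at most $\varepsilon/2$.

For fixed charges, $E$ is continuous in the distinct nuclear positions. Indeed, near-minimisers have densities bounded in $L^1\cap L^{5/3}$ by the Lieb–Thirring inequality, and the nuclear potential depends continuously on the positions in $L^{5/2}+L^\infty$. For each of the finitely many tuples of representatives, $V$ is therefore a continuous function of the relative positions on a compact set. Approximate it uniformly by a polynomial, closely enough that the site energy changes by at most a further $\varepsilon/2$.

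Fix the class of the central atom. The approximant is a finite combination of expressions

$$\sum_{j_1,\dots,j_s\ \text{distinct}}\ \prod_{t=1}^s\mathbf 1[Z_{j_t}\in c_t]\,p_t(\boldsymbol r_{ij_t}),\qquad s\le\nu,$$

where the $c_t$ are classes and the $p_t$ are monomials. Inclusion–exclusion over coincident indices removes the restriction to distinct neighbours, as in Refs. [1,2]. A product of factors at one neighbour is either zero or a factor of the same form. Each monomial is a finite combination of functions $r^nY_l^m$.

For suitable finite $N$ and $l_{\max}$, the approximant is thus a polynomial of degree at most $\nu$ in the quantities $\sum_{z\in c}A_{i,znlm}$. Averaging over $\mathrm O(3)$ does not increase the error, because $\varphi_i$ and the set of admissible structures are invariant. The average is a finite linear combination of ACE basis functions in which classes take the place of elements. Assign one channel $k$ to each basis function that occurs, with

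$$W^{tk}_{zn}=\mathbf 1[z\in c_t]\,\delta_{nn_t}.$$

Collecting the channels for the finitely many central classes proves the first statement.

For $\nu\le3$, every invariant linear ACE model over a finite basis is exactly a finite combination of symmetric tensor-decomposition features ([4], Erratum). Applying this to the model over classes proves the second statement. ∎

## G. Forces

*Proof of Theorem 3.* Constants may now depend on $g$. Take a sample centred on the atom to be displaced. For $|t|\le c$, the map $\Psi_t(x)=x+\theta(x)t$ is a diffeomorphism with Jacobian $j_t=1+t\cdot\nabla\theta$. Define $U_t$ by $U_t\circ\Psi_t=j_t^{-1/2}U$. This preserves $\int UU^{\mathsf T}$, so $U_t$ is a neutral state. Let $f(t)$ be its energy when the central nucleus is at $t$. We claim that the first and second derivatives of $f$ are bounded by $C$.

The kinetic energy changes only through the shell $\Gamma$, where (11) bounds its derivatives. The exchange-correlation energy is $\int j_t\,g(\rho/j_t)$. The first two derivatives of its integrand with respect to $j_t$ are $g(s)-sg'(s)$ and $s^2g''(s)/j_t$, where $s=\rho/j_t$. Both are bounded in $\Gamma$, and $j_t=1$ elsewhere.

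For the electrostatic energy, split the charge into three parts: the core $Z\delta_0-\zeta\rho$, the bounded middle part $-(1-\zeta)\rho\,\mathbf 1_{B_{4a}}$, and the far part outside $B_{4a}$. The core moves rigidly and the far part is fixed, so their self-energies are constant. Four terms remain.

- *Core with far part.* By (11) and (14), the far potential is bounded and harmonic in $B_{4a}$. Applying (12) to the derivatives of its translates gives the bound.
- *Middle with far part.* Only charge in $B_{3a}$ moves, and the derivatives of the far potential are bounded near that ball.
- *Core with middle part.* Only charge at $|x|\ge2a$ moves relative to the core. By (12), the core potential is bounded and harmonic on $|x|>15a/8$, so its derivatives are bounded where they are needed.
- *Middle part with itself.* The first two $t$-derivatives of $|\Psi_t(x)-\Psi_t(y)|^{-1}$ are at most $C/|x-y|$, which is integrable against the bounded densities.

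This proves the claim. Write $E(t)$ for the ground-state energy at displacement $t$. We have $E(t)\le f(t)$, and we can choose samples with $f(0)$ arbitrarily close to $E(0)$. Hence

$$E(t)-E(0)\le C|t|,\qquad E(t)+E(-t)-2E(0)\le C|t|^2.$$

The same inequalities hold about every displacement in $B_d$, since the structure remains $d$-separated. So $E$ is Lipschitz on $B_d$ with constant $C$, and in particular it is differentiable almost everywhere. Also $C-\Delta E$ is a nonnegative measure. Testing this measure against a cutoff and using the Lipschitz bound shows that $\Delta E$ has total variation at most $C$ on $B_{3d/4}$.

These statements hold for both $X$ and $X'$. Let $h(t)$ be the difference of their binding energies. Theorem 1 gives $|h|\le\varepsilon$ on $B_d$. Choose a smooth cutoff $\chi\ge0$ that equals $1$ on $B_{d/2}$ and is supported in $B_{3d/4}$. Then

$$\int_{B_{d/2}}|F-F'|^2\le\int\chi|\nabla h|^2=-\int\chi h\,d(\Delta h)-\int h\,\nabla\chi\cdot\nabla h\le C\varepsilon.\qquad∎$$
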